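# A Code Length Game for Entanglement, and a Min-Cut Formula Accurate to One Bit per Helper

Claude

*Autonomous unpublished manuscript*

We carry Topsøe's game between nature and an observer over to entanglement. For an arbitrary finite-dimensional pure state of two parties and $N$ helpers, one explicit expression gives, within $N$ bits, the largest average entanglement which the helpers can leave to the two parties by a measurement with rank-one product outcomes. Independent random measurements come within the same $N$ bits, and the constant in the formula is best possible. For preparations which are linear subspaces of a bipartite separable Hilbert space, the upper and lower values of the game differ by less than 2.2 nats. We deduce a conjecture of Shirokov and Bulinski on channels with infinite-dimensional inputs.

## INTRODUCTION OF CODES AND MEASUREMENTS

Topsøe [23] derived the maximum entropy principle from a game. Nature chooses a distribution from a convex set, the preparation, an observer chooses a code, and the cost is the average codelength. His paper ends by asking whether this viewpoint can serve the modern needs of statistical thermodynamics. Much of that subject now concerns pure quantum states, where entropy arises from entanglement. The natural preparations, such as energy shells, are then closed under superposition and are not convex. We shall see that the game survives, up to explicit constants, once the notion of a code is enlarged.

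Consider Hilbert spaces $A,B,C_1,\dots,C_N$, the *parties*. The $C_i$ are called *helpers*. All spaces are finite-dimensional until the last section. Logarithms are natural, and inner products are linear in the second argument.

Let $\varphi$ be a unit vector in the tensor product of all parties. For a set $R$ of parties, $\rho_R$ denotes the reduced density operator of $\varphi$. An operator on $R$ is identified with its tensor product with the identity on the other parties, but its trace is taken on $R$. For $S\subseteq\{1,\dots,N\}$, we write $AS$ for the set consisting of $A$ and the $C_i$ with $i\in S$. These $2^N$ sets are the *cuts*.

For a positive operator $\sigma$ put
$$H(\sigma)=-\operatorname{Tr}\sigma\log\sigma+(\operatorname{Tr}\sigma)\log\operatorname{Tr}\sigma .$$
For $\psi\in A\otimes B$, let $H(\psi)$ be the value of $H$ on the reduced operator of $\psi$ on $A$. For unit vectors this is the entropy of entanglement, and $H(z\psi)=|z|^2H(\psi)$.

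A *measurement* is a compactly supported probability measure $m$ on the product vectors $u=u_1\otimes\dots\otimes u_N$ of the helpers such that
$$\int |u\rangle\langle u|\,dm(u)=1 .$$
After rescaling of the vectors, this covers all local measurements with rank-one outcomes, including those in which each helper adapts to the earlier results. The formula $(V\xi)(u)=(1_{AB}\otimes\langle u|)\xi$ defines an isometry $V$ into $L^2(m;A\otimes B)$. We put
$$\psi_u=(V\varphi)(u),\qquad \sigma_u=\operatorname{Tr}_B|\psi_u\rangle\langle\psi_u|,\qquad Z(u)=\|\psi_u\|^2 .$$
By Born's rule the outcome has law $Z\,dm$. The average entanglement left to $A$ and $B$, and its supremum, are
$$H_m(\varphi)=\int H(\psi_u)\,dm,\qquad H_{\rm loc}(\varphi)=\sup_m H_m(\varphi).$$
We call $H_{\rm loc}$ the *localizable entanglement*, cf. [24]. For $N=1$ it is the entanglement of assistance [8].

A measurement is a *design* if the $u_i$ are independent, $\|u_i\|^2=d_i=\dim C_i$, and
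$$\mathbb E\,\langle u_i,Tu_i\rangle\,|u_i\rangle\langle u_i|=\frac{d_i}{d_i+1}\bigl(T+(\operatorname{Tr}T)1\bigr) \tag{1}$$
for every operator $T$ on $C_i$. The main example is the *uniform design*, in which each $u_i$ is uniform on its sphere. It amounts to measuring each helper in an independent Haar random basis.

A *region* is a set of parties containing exactly one of $A$ and $B$. A *code* is a family of positive operators $\omega_R$, one on each region, satisfying a joint Kraft inequality. Its codelength is the operator $\kappa$ given by
$$\sum_R\operatorname{Tr}\omega_R\le 1,\qquad \Omega=\sum_R\omega_R,\qquad \kappa=-\log\Omega . \tag{2}$$
We denote the code itself by $\kappa$, and write $\langle\kappa,\varphi\rangle\in[0,\infty]$ for the expectation of $\kappa$ in $\varphi$. If the $\omega_R$ commute, $\kappa$ is a soft minimum of the lengths $-\log\omega_R$, so the observer essentially describes whichever region is cheapest. In general they do not commute.

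Finally put
$$\Omega_\varphi=\sum_S\rho_{AS},\qquad F(\varphi)=-\langle\varphi,(\log\Omega_\varphi)\varphi\rangle . \tag{3}$$
The code *adapted* to $\varphi$ has $\omega_{AS}=2^{-N}\rho_{AS}$ and all other $\omega_R$ zero. Its average length is $F(\varphi)+N\log2$.

Our main result, Theorem 2, places $H_{\rm loc}(\varphi)$, and $H_m(\varphi)$ for every design, between $F(\varphi)$ and $F(\varphi)+N\log 2$. Thus a nonconvex optimization over measurements is solved, within one bit per helper, by diagonalizing one matrix.

## THE CODING THEOREM

Denote by $\|\psi\|_1$ the sum of the Schmidt coefficients of $\psi\in A\otimes B$, that is, its trace norm as a matrix.

**Lemma 1.** For every measurement, every code and every vector $\xi$,
$$\int\|(V\Omega^{1/2}\xi)(u)\|_1^2\,dm\le\|\xi\|^2 .$$

*Proof.* The expression $\nu(\eta)=\bigl(\int\|(V\eta)(u)\|_1^2\,dm\bigr)^{1/2}$ is a norm. Suppose that $\eta$ is a product vector between a region and its complement. As $u$ is a product vector, $(V\eta)(u)$ is a product vector in $A\otimes B$. Hence $\nu(\eta)=\|\eta\|$.

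Write $\omega_R=\sum_jw_j|e_j\rangle\langle e_j|$ in an orthonormal basis, and write an arbitrary vector as $\eta=\sum_je_j\otimes\eta_j$. Then
$$\nu(\omega_R^{1/2}\eta)\le\sum_jw_j^{1/2}\|\eta_j\|\le(\operatorname{Tr}\omega_R)^{1/2}\|\eta\| .$$
Put $\xi_R=\omega_R^{1/2}\Omega^{-1/2}\xi$, the inverse being taken on the support. Then $\Omega^{1/2}\xi=\sum_R\omega_R^{1/2}\xi_R$ and $\sum_R\|\xi_R\|^2\le\|\xi\|^2$. By (2) and the Cauchy–Schwarz inequality,
$$\nu(\Omega^{1/2}\xi)\le\sum_R(\operatorname{Tr}\omega_R)^{1/2}\|\xi_R\|\le\|\xi\| .\qquad\square$$

The classical inequality between entropy and average codelength holds for our codes without any loss.

**Theorem 1.** For every unit vector $\varphi$, every measurement $m$ and every code $\kappa$,
$$H_m(\varphi)\le\langle\kappa,\varphi\rangle .$$

*Proof.* Multiplying all $\omega_R$ by $1-\varepsilon$ and adding $\varepsilon1/\dim A$ to $\omega_A$ increases the average length by at most $-\log(1-\varepsilon)$. We may therefore assume that $\Omega$ is invertible.

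Use the Schmidt decomposition
$$\psi_u=Z(u)^{1/2}\sum_j\lambda_j^{1/2}\,a_j\otimes b_j,\qquad \lambda_j>0,\quad\sum_j\lambda_j=1, \tag{4}$$
in which all terms depend on $u$. For complex $z$ define
$$w_z(u)=Z(u)^{1/2}\sum_j\lambda_j^{(1-z)/2}a_j\otimes b_j,\qquad g(z)=\int\bigl\langle w_{\bar z}(u),(V\Omega^{z/2}\varphi)(u)\bigr\rangle\,dm .$$
Here $w_z(u)=(\sigma_u/Z(u))^{-z/2}\psi_u$ is measurable in $u$; it is zero when $Z(u)=0$. The integrand is analytic in $z$ and uniformly bounded for $|\operatorname{Re}z|\le1$. So $g$ is bounded and continuous on this strip and analytic in its interior.

If $\operatorname{Re}z=0$, then $\|w_{\bar z}(u)\|^2=Z(u)$ and $\Omega^{z/2}$ is unitary, so $|g(z)|\le1$. If $z=1+it$, all nonzero Schmidt coefficients of $w_{\bar z}(u)$ equal $Z(u)^{1/2}$. By Lemma 1,
$$|g(z)|\le\int Z(u)^{1/2}\,\|(V\Omega^{1/2}\Omega^{it/2}\varphi)(u)\|_1\,dm\le1 .$$
The three lines theorem gives $|g|\le1$ on $[0,1]$. Since $g(0)=1$, it follows that $\operatorname{Re}g'(0)\le0$. As $V$ is an isometry,
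$$2g'(0)=-\int Z\sum_j\lambda_j\log\lambda_j\,dm+\langle\varphi,(\log\Omega)\varphi\rangle=H_m(\varphi)-\langle\kappa,\varphi\rangle .\qquad\square$$

For the opposite direction we need two elementary formulas, valid for a positive invertible operator $T$ and a number $s>0$:
$$\langle\xi,T^{-1}\xi\rangle=\max_\eta\,\bigl[2\operatorname{Re}\langle\eta,\xi\rangle-\langle\eta,T\eta\rangle\bigr], \tag{5}$$
$$-\log s=\int_0^\infty\Bigl(\frac1{s+t}-\frac1{1+t}\Bigr)dt . \tag{6}$$
For $t>0$ put $f_t(s)=s/(s+t)$.

**Lemma 2.** Let $m$ be a design and $\varphi$ any vector, not necessarily normalized. Then, for $t>0$,
$$\int\operatorname{Tr}\sigma_u(\sigma_u+t)^{-1}dm\ge\langle\varphi,(\Omega_\varphi+t)^{-1}\varphi\rangle . \tag{7}$$
Equivalently,
$$\int\operatorname{Tr}\sigma_uf_t(\sigma_u)\,dm\le\langle\varphi,f_t(\Omega_\varphi)\varphi\rangle . \tag{8}$$

*Proof.* Apply (1) to each helper. Each is either kept or traced out, and so
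$$\int\sigma_u\otimes|u\rangle\langle u|\,dm=\Bigl(\prod_i\frac{d_i}{d_i+1}\Bigr)\sum_S\rho_{AS}\le\Omega_\varphi .$$
The integrand in (7) is $\langle\psi_u,(\sigma_u+t)^{-1}\psi_u\rangle$. Estimate it by (5) with the test vector $(V\eta)(u)$. After integration we obtain the lower bound $2\operatorname{Re}\langle\eta,\varphi\rangle-\langle\eta,(\Omega_\varphi+t)\eta\rangle$. Maximizing over $\eta$ gives (7). Since $f_t(s)=1-t/(s+t)$ and $\int\operatorname{Tr}\sigma_u\,dm=\|\varphi\|^2$, (8) is the same statement. □

**Theorem 2.** For every unit vector $\varphi$ and every design $m$,
$$F(\varphi)\le H_m(\varphi)\le H_{\rm loc}(\varphi)\le\inf_\kappa\langle\kappa,\varphi\rangle\le F(\varphi)+N\log2 . \tag{9}$$
For every $N$, the supremum of $H_{\rm loc}(\varphi)-H_m(\varphi)$ over all dimensions, states and designs equals $N\log2$.

*Proof.* By (6) and (7), $-\int\operatorname{Tr}\sigma_u\log\sigma_u\,dm\ge F(\varphi)$. To obtain $H_m(\varphi)$ we add $\int Z\log Z\,dm$, which is nonnegative because $\int Z\,dm=1$. This proves the first inequality. The rest of (9) follows from Theorem 1 and the adapted code.

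For sharpness, first take $N=1$. Let $A=B=\mathbb C^d$ with $d$ even, let $C_1=\mathbb C^d\otimes\mathbb C^d$, and let $\varphi$ be maximally entangled between $A\otimes B$ and $C_1$. Measuring in a basis of maximally entangled vectors gives $H_{\rm loc}=\log d$.

Choose a vector in $C_1$ of norm $d$ and Schmidt rank at most $d/2+1$ whose normalized Schmidt weights satisfy $\sum\lambda_j^2=2d/(d^2+1)$. This is possible, as that number lies in $[2/(d+2),1]$. Let $m$ be the invariant measure on its orbit under $U(d)\times U(d)$.

The symmetric square of $C_1$ is the sum of two inequivalent irreducible representations, $\mathrm{Sym}^2\otimes\mathrm{Sym}^2$ and $\Lambda^2\otimes\Lambda^2$. The relative weight of $u\otimes u$ in the first is
$$\tfrac12\Bigl(1+\sum\lambda_j^2\Bigr)=\frac{(d+1)^2}{2(d^2+1)},$$
which is also its relative dimension. By Schur's lemma, $|u\rangle\langle u|^{\otimes2}$ has the same mean as under the uniform design. So $m$ is a design, and $H_m\le\log(d/2+1)$. For general $N$ take $N$ copies of this example, one for each helper. Now let $d\to\infty$. □

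In particular, coordinating or adapting the local measurements gains at most one bit per helper over measuring in independent random bases. A loss of order $N$ does occur for such bases: in the example it tends to $N/2$, by Page's formula [20].

For the uniform design, $\psi_u$ is the random tensor network state with background state $\varphi$, cf. [13], [5]. In that literature the entropy of the normalized state is averaged with respect to $m$ rather than $Z\,dm$. By (1) and the Cauchy–Schwarz inequality, the two averages differ by at most
$$\tfrac12\log(\dim A)\Bigl(\sum_{S\ne\emptyset}\operatorname{Tr}\rho_S^2\Bigr)^{1/2},$$
where $\rho_S$ is the state of the helpers in $S$.

The second moment method of [13] yields the lower bound $-\log\sum_S\operatorname{Tr}\rho_{AS}^2$, which is at most $F(\varphi)$ by Jensen's inequality. Akers and Penington [1] showed that the usual prediction $\min_SH(\rho_{AS})$ can fail at leading order. Cheng, Lancien, Penington, Walter and Witteveen [5] treat one minimal cut, or two non-intersecting ones, under separation and regularity assumptions. Theorem 2 needs no assumption on the cuts.

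The operator $\Omega_\varphi$ also controls the distribution of the Schmidt weights. Draw $u$ from $Z\,dm$, draw $j$ with probability $\lambda_j$ in (4), and put $X=-\log\lambda_j$. Let $Y$ have the spectral distribution of $-\log\Omega_\varphi$ in $\varphi$. Thus $\mathbb EX=H_m(\varphi)$ and $\mathbb EY=F(\varphi)$.

**Theorem 3.** Let $x$ be real and $a>0$.

(i) For every measurement, $\;\mathbb P(X>x+N\log2+a)\le\mathbb P(Y>x)+2e^{-a/2}$.

(ii) For every design, $\;\mathbb P(X\le x-a)\le\mathbb P(Y\le x)+3e^{-a/3}$.

*Proof.* (i): Let $\varphi_1$ be the component of $\varphi$ on which $\Omega_\varphi\ge e^{-x}$. Then $\|\varphi-\varphi_1\|^2=\mathbb P(Y>x)$. Lemma 1 for the adapted code gives $\int\|V\varphi_1\|_1^2\,dm\le2^Ne^x$.

Let $w(u)$ be the sum of the terms in (4) with $\lambda_j<2^{-N}e^{-x-a}$, and let $p=\int\|w\|^2dm$ be the probability to be estimated. The Schmidt coefficients of $w(u)$ are at most $(Z(u)2^{-N}e^{-x-a})^{1/2}$. Hence
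$$p=\int\langle w,V(\varphi-\varphi_1)\rangle\,dm+\int\langle w,V\varphi_1\rangle\,dm\le\sqrt{p\,\mathbb P(Y>x)}+e^{-a/2}.$$
Bounding the geometric mean by the arithmetic mean gives (i).

(ii): Put $\delta=e^{-a/3}$ and $t=e^{-x}/\delta$. By (8),
$$\mathbb Ef_t(Ze^{-X})\le\mathbb Ef_t(e^{-Y})\le\mathbb P(Y\le x)+\delta .$$
We have $\mathbb P(Z<\delta)=\int_{Z<\delta}Z\,dm\le\delta$. If $Z\ge\delta$ and $X\le x-a$, then $Ze^{-X}\ge t/\delta$, so $f_t(Ze^{-X})\ge1-\delta$. The left hand side is therefore at least $\mathbb P(X\le x-a)-2\delta$. □

We next bound the error in the usual min-cut prediction.

**Lemma 3.** For positive operators $\sigma,\rho$ on the same space and $t>0$,
$$\operatorname{Tr}\rho f_t(\sigma+\rho)\le\operatorname{Tr}\rho f_t(\sigma)+\operatorname{Tr}\rho f_t(\rho).$$

*Proof.* By scaling, assume $t=1$. Put $W=\rho^{1/2}(1+\sigma)^{-1}\rho^{1/2}$. The resolvent identity gives $\rho^{1/2}(1+\sigma+\rho)^{-1}\rho^{1/2}=W(1+W)^{-1}$. Hence
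$$\operatorname{Tr}\rho\,[f_1(\sigma+\rho)-f_1(\sigma)]=\operatorname{Tr}W^2(1+W)^{-1}.$$
As $W\le\rho$ and $s^2/(1+s)$ is increasing, this is at most $\operatorname{Tr}\rho^2(1+\rho)^{-1}$. □

Let $K_S$ have the spectral distribution of $-\log\rho_{AS}$ in $\varphi$, so that $\mathbb EK_S=H(\rho_{AS})$.

**Theorem 4.** Put $h=\min_SH(\rho_{AS})$ and $v=\max_S\operatorname{Var}K_S$. For every design $m$,
$$h-\sqrt{2^Nv}-N\log2-1\le H_m(\varphi)\le H_{\rm loc}(\varphi)\le h .$$

*Proof.* The upper bound is Theorem 1 for a code concentrated on one cut.

Put $G_t(\rho)=\operatorname{Tr}\rho f_t(\rho)$, and let $S\subseteq\{1,\dots,N-1\}$. Apply (8) with $C_N$ as the only helper, $AS$ in the role of $A$, and the remaining parties in the role of $B$. Together with Lemma 3, this shows that after measurement of $C_N$ the mean of $G_t$ on the unnormalized state of $AS$ is at most $G_t(\rho_{AS})+G_t(\rho_{A(S\cup\{N\})})$. Induction on $N$ gives a union bound over the cuts:
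$$\int G_t(\sigma_u)\,dm\le\sum_SG_t(\rho_{AS}).$$
Integrate against $dt/t$ over $t\ge e^{-x}$. This turns $f_t(s)$ into $\log(1+e^xs)$. Since $\mathbb E\log Z=\int Z\log Z\,dm\ge0$, we find
$$x-H_m(\varphi)\le\mathbb E\log(1+Ze^{x-X})\le\sum_S\mathbb E\log(1+e^{x-K_S}).$$
Take $x=h-b-N\log2$ with $b>0$. Using $(y-b)^+\le y^2/(4b)$, each term on the right is at most
$$2^{-N}+\mathbb E(h-b-K_S)^+\le2^{-N}+\frac v{4b}.$$
Optimizing over $b$ gives the result. □

For $\varphi^{\otimes n}$ we obtain $nh-O(\sqrt n)$. The leading term is the theorem of Smolin, Verstraete and Winter [22] for one helper, and of Horodecki, Oppenheim and Winter [14] in general. Earlier one-shot lower bounds are in [9] and [7]. Like [7], we avoid simultaneous smoothing of overlapping marginals, which Collins [6] has shown to be impossible in general.

## A SPECIAL CASE: ONE HELPER

Let $N=1$ and $\rho=\rho_{AB}$. Every density operator on $A\otimes B$ arises in this way. The operators $\rho_A$ and $\rho_B$ commute, so $-\log\rho_A$ and $-\log\rho_B$ have a joint distribution in the state $\rho$. Let $(K_A,K_B)$ have this distribution, and put
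$$M(\rho)=\mathbb E\min(K_A,K_B),\qquad F_0(\rho)=-\operatorname{Tr}\rho\log(\rho_A+\rho_B).$$
Clearly $M-\log2\le F_0\le M$. For the rest of the paper,
$$c=\tfrac32+\log2<2.2 .$$

**Lemma 4.** Let $\sigma\ge0$, and let $\tau=\sum_ir_i|v_i\rangle\langle v_i|$, with $r_i>0$, be the spectral decomposition of a density operator. Then
$$\operatorname{Tr}\tau\log(\sigma+\tau)\le\sum_ir_i\langle v_i,\log(\sigma+r_i)v_i\rangle+\tfrac32 .$$

*Proof.* We may assume that $\sigma$ is invertible. Fix $\theta\in[0,1)$ and put $t_k=e^{k+\theta}$ for $k\in\mathbb Z$. Let $Q_k$ be the spectral projection of $\tau$ for $(t_{k-1},t_k]$, and let $T_k=(\tau-t_k)^+$.

By operator monotonicity of the logarithm,
$$D_k=\log(\sigma+t_k+T_k)-\log(\sigma+t_k)$$
is positive, and $\log(\sigma+\tau)\le\log(\sigma+t_k)+D_k$. Moreover,
$$\operatorname{Tr}D_k=\log\det\bigl(1+T_k^{1/2}(\sigma+t_k)^{-1}T_k^{1/2}\bigr)\le\sum_i\log^+(r_i/t_k).$$
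Since $0\le\tau Q_k\le t_k$, we get
$$\operatorname{Tr}\tau Q_k\log(\sigma+\tau)\le\operatorname{Tr}\tau Q_k\log(\sigma+t_k)+t_k\sum_i\log^+(r_i/t_k).$$
For $r_i\in(t_{k-1},t_k]$ we have $\log(\sigma+t_k)\le\log(\sigma+r_i)+\log(t_k/r_i)$.

Now sum over $k$ and average over $\theta$. The rounding errors $\log(t_k/r_i)$ have mean $1/2$. The last terms contribute
$$\sum_i\int_0^\infty\log^+(r_i/t)\,dt=\sum_ir_i=1 .\qquad\square$$

**Theorem 5.** For one helper and every design $m$,
$$F_0(\rho)-\tfrac32\le H_m(\varphi)\le H_{\rm loc}(\varphi)\le F_0(\rho)+\log2 .$$
In particular, both $H_m(\varphi)$ and $H_{\rm loc}(\varphi)$ lie in $[M(\rho)-c,\;M(\rho)+\log2]$.

*Proof.* The upper bound is Theorem 1 for the code $\omega_A=\rho_A/2$, $\omega_B=\rho_B/2$. For the lower bound use the Schmidt decomposition $\varphi=\sum_ir_i^{1/2}v_i\otimes b_i$ with $v_i\in A\otimes C_1$. Then
$$F_0(\rho)=-\sum_ir_i\langle v_i,\log(\rho_A+r_i)v_i\rangle,\qquad F(\varphi)=-\operatorname{Tr}\rho_{AC_1}\log(\rho_A+\rho_{AC_1}).$$
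Apply Lemma 4 and Theorem 2. □

Suppose that $\rho$ is the normalized projection onto a subspace $L\subseteq A\otimes B$ and that $m$ is uniform. Taking $\dim C_1=\dim L$, we see that $\psi_u$ is a uniformly random unit vector of $L$. So *the mean entanglement in any subspace is $M(\rho)$, up to $c$*. This extends, at the price of a bounded error, the formulas for the full space [20] and for constrained spaces of special form [3], [18]. For general $\rho$ the uniform design gives the Scrooge ensemble [15], proposed in [12] as the distribution of the wave function in thermal equilibrium.

For $\rho^{\otimes n}$, the pair $(K_A,K_B)$ is a sum of $n$ independent bounded pairs. If $H(\rho_A)\ne H(\rho_B)$, it follows that
$$H_{\rm loc}(\varphi^{\otimes n})=n\min\bigl(H(\rho_A),H(\rho_B)\bigr)+O(1).$$
If both entropies equal $h$, then
$$H_{\rm loc}(\varphi^{\otimes n})=nh-\sqrt{\frac{n\operatorname{Var}(K_A-K_B)}{2\pi}}+O(1).$$
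Here we used the mean central limit theorem [10], by which a sum of $n$ independent copies of a bounded centred variable of variance $s^2$ has mean absolute value $s\sqrt{2n/\pi}+O(1)$. This determines the asymptotics of [22] up to a bounded term. A square root correction of this kind was derived for chaotic eigenstates in [19].

## THE ABSOLUTE GAME

Now let $N=0$, and let $A$ and $B$ be separable Hilbert spaces. A code is a pair $(\omega_A,\omega_B)$ of positive trace class operators satisfying (2).

The preparation is a nonzero linear subspace $L\subseteq A\otimes B$, not necessarily closed. We allow a nonnegative Hermitian quadratic form $E$ on $L$, the *energy*. Nature chooses a unit vector $\psi\in L$, the observer chooses a code, and the cost is $\langle\kappa,\psi\rangle-E(\psi)$. Put
$$\alpha=\sup_\psi\inf_\kappa\,[\langle\kappa,\psi\rangle-E(\psi)],\qquad\beta=\inf_\kappa\sup_\psi\,[\langle\kappa,\psi\rangle-E(\psi)].$$
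Let $H_{\max}(L)$ be the supremum of $H$ over the unit vectors of $L$.

Two examples with $E=0$ show what can be expected. First take $L=e\otimes B+A\otimes f$, with $e,f$ unit vectors and $A,B$ infinite-dimensional. Then $H_{\max}(L)=\log2$, but every code with $\omega_A=0$ or $\omega_B=0$ has unbounded cost. So codes using both sides are needed.

Next take the antisymmetric subspace of $\mathbb C^3\otimes\mathbb C^3$. All its unit vectors have entropy $\log2$. Averaging a code over the unitaries $U\otimes U$, and using operator convexity of $-\log$, shows that $\beta=\log3$. So the game need not have an exact value.

We shall use the lower semicontinuity of $H$ and the standard inequalities
$$H(\sigma)+H(\sigma')\le H(\sigma+\sigma')\le H(\sigma)+H(\sigma')+\operatorname{Tr}(\sigma+\sigma')\log2 . \tag{10}$$
The first shows that $H$ is nondecreasing in the eigenvalues. In particular, $H((P\otimes Q)\psi)\le H(\psi)$ for projections $P$ and $Q$.

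**Lemma 5.** (i) For every unit vector $\psi$, $\;\min_\kappa\langle\kappa,\psi\rangle=H(\psi)$.

(ii) If $\rho=\sum_jp_j|\psi_j\rangle\langle\psi_j|$ is a finite mixture of unit vectors of $L$, then
$$F_0(\rho)-\tfrac32\le\alpha+\sum_jp_jE(\psi_j).$$

*Proof.* (i): The code $(\rho_A,0)$ has average length $H(\psi)$. Given any code, let $P_n$ and $Q_n$ project onto the first $n$ vectors of eigenbases of $\omega_A$ and $\omega_B$. As $\kappa\ge0$ commutes with $P_n\otimes Q_n$, Theorem 1 gives $H((P_n\otimes Q_n)\psi)\le\langle\kappa,\psi\rangle$. Let $n\to\infty$.

(ii): Let $\varphi$ purify $\rho$ with a finite-dimensional helper, and let $m$ be the uniform design. Then $\psi_u\in L$ and $\int|\psi_u\rangle\langle\psi_u|\,dm=\rho$. By (i), $H(\psi_u)\le\alpha\|\psi_u\|^2+E(\psi_u)$. Hence
$$\int H(\psi_u)\,dm\le\alpha+\sum_jp_jE(\psi_j).$$

This time take $P_n,Q_n$ from eigenbases of $\rho_A,\rho_B$. Put $\varphi_n=(P_n\otimes Q_n)\varphi$ and $z_n=\|\varphi_n\|^2$. The marginals of $\varphi_n$ on $A$ and $B$ are at most $P_n\rho_A$ and $Q_n\rho_B$. Theorem 5 for $z_n^{-1/2}\varphi_n$ and operator monotonicity give
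$$\int H(\psi_u)\,dm\ge-\langle\varphi_n,\log(\rho_A+\rho_B)\varphi_n\rangle+z_n\log z_n-\tfrac32z_n .$$
The operator $-\log(\rho_A+\rho_B)$ is bounded below and diagonal in the chosen product basis. So the right hand side tends to $F_0(\rho)-\frac32$, whether finite or infinite. □

The next result corresponds to Theorem 3 of [23].

**Theorem 6.** For every preparation $L$ and energy $E$,
$$\sup_\psi\,[H(\psi)-E(\psi)]=\alpha\le\beta\le\alpha+c,$$
and the observer has an optimal strategy.

*Proof.* The equality is Lemma 5(i), and $\alpha\le\beta$ always holds.

The codes form a convex set which is compact and metrizable in the weak\* topology of the trace class. On this set $\langle\eta,\Omega\eta\rangle$ is affine and continuous for each $\eta$. By (5), (6) and Fatou's lemma, $\langle\kappa,\psi\rangle$ is convex and lower semicontinuous in $(\omega_A,\omega_B)$. Hence the infimum defining $\beta$ is attained.

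Assume $\alpha<\infty$. By compactness it suffices, given unit vectors $\psi_1,\dots,\psi_k\in L$ and $\varepsilon>0$, to find a code whose cost against each $\psi_j$ is at most $\alpha+c+\varepsilon$. Let $D$ be the set of $y\in\mathbb R^k$ for which some code has cost at most $y_j$ against $\psi_j$ for every $j$. Then $D$ is convex and bounded below.

For a strictly positive probability vector $p$, form the mixture $\rho$ and play the code $(\rho_A/2,\rho_B/2)$. Its average length is $F_0(\rho)+\log2$. By Lemma 5(ii),
$$\inf_{y\in D}\,p\cdot y\le\alpha+c .$$
Since $D$ is bounded below, this extends to every probability vector $p$, by mixing $p$ with a small multiple of the uniform vector.

If $D$ missed the open orthant $\{y:\max_jy_j<\alpha+c+\varepsilon\}$, a separating hyperplane would provide a probability vector $p$ with $p\cdot y\ge\alpha+c+\varepsilon$ on $D$. This is a contradiction. □

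We do not claim that $c$ is optimal, or that the optimal code is unique. A commutative precedent for this approximate convexity is Barvinok's theorem on images of quadratic maps [2].

We can now give counterparts of the category and compactness results, Theorems 6, 7 and 12, of [23].

**Theorem 7.** (i) Assume that $L$ is complete in the norm $(\|\psi\|^2+E(\psi))^{1/2}$. Then $H$ is finite on $L$ if and only if there are a code $\kappa$ and a constant $x$ such that $\langle\kappa,\psi\rangle\le x(1+E(\psi))$ for all unit vectors $\psi\in L$.

(ii) If $H_{\max}(L)<\infty$ and $\varepsilon>0$, there are subspaces $A_0\subseteq A$ and $B_0\subseteq B$ with
$$\dim A_0+\dim B_0\le2\exp\bigl((H_{\max}(L)+c)/\varepsilon\bigr)$$
such that every unit vector of $L$ is within distance $\sqrt\varepsilon$ of $A_0\otimes B+A\otimes B_0$.

*Proof.* (i): Sufficiency follows from Lemma 5(i). Conversely, suppose that the closed sets $\{H\le n\}$ cover $L$. By Baire's theorem, $H$ is bounded on some ball of $L$.

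The reduced operator of $\psi-\psi'$ is at most twice the sum of those of $\psi$ and $\psi'$. As in [16], (10) therefore gives
$$H(\psi-\psi')\le2H(\psi)+2H(\psi')+2(\|\psi\|^2+\|\psi'\|^2)\log2 .$$
So $H$ is bounded on a ball about the origin. By homogeneity, $H(\psi)\le x_0(\|\psi\|^2+E(\psi))$ for some $x_0$. Apply Theorem 6 with energy $x_0E$.

(ii): Take an optimal code for energy zero, and put $t=\exp(-(H_{\max}(L)+c)/\varepsilon)$. Let $A_0$ and $B_0$ be the spectral subspaces on which $\omega_A$ and $\omega_B$ exceed $t/2$. The dimension bound follows from (2). On $A_0^\perp\otimes B_0^\perp$ we have $\kappa\ge-\log t$. By Theorem 6 and Markov's inequality, a unit vector of $L$ has weight at most $\varepsilon$ there. □

Part (i) applies to the form domain of any positive Hamiltonian on $A\otimes B$, however the two systems interact. Part (ii) is an entropic version of the description of matrix spaces of bounded rank which goes back to Flanders [11].

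Shirokov and Bulinski [21] classify the channels with infinite-dimensional input which preserve finiteness of entropy. Their class $\mathfrak C$ consists of those for which some input state has infinite entropy both at the output and at the complementary output. In Remark 2 of [21] they state the conjecture that a tensor product of two channels with infinite-dimensional inputs fails to preserve finiteness whenever one factor is in $\mathfrak C$. The following theorem proves it.

**Theorem 8.** Let $\Phi$ and $\Psi$ be channels between separable Hilbert spaces. Assume that some state has infinite entropy both under $\Phi$ and under its complementary channel, and that $\Psi$ has infinite-dimensional input. Then $\Phi\otimes\Psi$ maps some pure state to a state of infinite entropy.

*Proof.* Let $L\subseteq A\otimes B$ and $L'\subseteq A'\otimes B'$ be the ranges of Stinespring isometries of $\Phi$ and $\Psi$. We seek a vector in the closed subspace $L\otimes L'$ with infinite entanglement between $AA'$ and $BB'$. By Theorem 7(i) and Lemma 5(i), it suffices to prove $H_{\max}(L\otimes L')=\infty$.

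Fix $T>0$. By lower semicontinuity there is a finite rank state $\rho$ on $L$ with $H(\rho_A)>T$ and $H(\rho_B)>T$. Choose $x$ so large that $\mathbb E\min(K_A,x)$ and $\mathbb E\min(K_B,x)$ both exceed $T$.

Let $\rho'$ be the normalized projection onto a subspace of $L'$ of finite dimension $n\ge2e^{2x}$. Each marginal of $\rho'$ has at most $e^x$ eigenvalues which are at least $e^{-x}$. Hence
$$\mathbb P(K_{A'}\le x,\;K_{B'}\le x)\le e^{2x}/n\le\tfrac12 .$$
By symmetry we may assume $\mathbb P(K_{B'}>x)\ge\frac14$. In the state $\rho\otimes\rho'$ the primed and unprimed variables are independent, so
$$M(\rho\otimes\rho')=\mathbb E\min(K_A+K_{A'},K_B+K_{B'})\ge\mathbb E\min(K_A,K_{B'})\ge T/4 .$$
Lemma 5 with $E=0$ gives $H_{\max}(L\otimes L')\ge T/4-c$, and $T$ was arbitrary. □

Several ingredients of this paper have precedents. Splitting a vector into parts, each controlled on its own side of a cut, is suggested by the noncommutative Khintchine inequality [17]. Differentiating an interpolation inequality at its endpoint is a classical way to prove entropy inequalities. Lemma 2 is an operator Jensen argument of a kind used for quantum covering and decoupling, cf. [4]. To our knowledge, the new elements are the codes (2), the lossless inequality of Theorem 1, and the resulting two-sided estimates for arbitrary states and subspaces.
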